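\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\cov}{cov}

\title{A necessary and sufficient condition for robust long-run mean-field behavior of pairwise interaction systems on undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the undirected networks on which mean-field theory predicts the long-run behavior of stochastic pairwise interaction systems. Consider all finite-state models with irreducible mutations whose mean-field ODE has a globally asymptotically stable equilibrium. We prove that the state frequencies of every such model approach this equilibrium, from every initial configuration and however time and population size grow large, if and only if the graphs are asymptotically close in cut norm to disjoint unions of totally mixing blocks with a common degree. The same condition is necessary and sufficient for the stationary distributions to concentrate robustly, that is, under all vanishing perturbations of the transition rates. It remains necessary without any perturbation for undirected graphs that are dense or, more generally, close in cut norm to a bounded kernel. Finally, on undirected graphs, the total mixing hypothesis of Como, Fagnani, and Zampieri is exactly the condition under which the robust form of their invariance principle holds. The proofs of necessity rest on one family of models that are globally stable in the mean field and form patterns on networks.
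\end{abstract}

\section{Introduction}\label{sec:intro}
In a pairwise interaction network (PIN) model, agents placed on the nodes of a graph change state by mutation and by meeting their neighbors. Many epidemic, opinion, and evolutionary dynamics have this form. The usual way to predict their long-run behavior is to ignore the graph, write down the mean-field ODE, and compute its stable equilibrium.

On complete graphs this procedure is well founded. The ODE describes bounded time horizons \cite{Kurtz}, and limits of stationary distributions are invariant for its flow \cite{Benaim,BLB,Sandholm}. Error bounds are available under stability \cite{Ying}. On other graphs, Keliger \cite{Keliger} proved that the ODE is accurate over bounded horizons, for all models and initial configurations, exactly when the graphs are quasi-random. Como, Fagnani, and Zampieri \cite{CFZ} showed that the same property, which they call asymptotic total mixing (ATM), suffices for an invariance principle: stationary distributions concentrate where the derivative of a mean-field Lyapunov function vanishes. They proposed imprecisely known transition probabilities and agents of unknown behavior as further directions.

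To our knowledge, the networks on which long-run predictions are valid have not been characterized. The bounded-horizon converse does not answer this question, since it exploits inhomogeneous initial conditions, which a stable model may forget. Indeed, the answer is different: two disjoint cliques are far from quasi-random, yet every globally stable model reaches its equilibrium on them.

In this paper, we show that for undirected graphs this example is essentially the only way in which total mixing can be relaxed. We call a network asymptotically block mixing (ABM) if it approaches, in cut norm, a disjoint union of totally mixing blocks with a common degree. Equivalently, its degrees are nearly equal, and two steps of a random walk look like one. Consider the models with irreducible mutations and a globally asymptotically stable mean-field equilibrium. Our main result, Theorem~\ref{thm:main}, states that an undirected network is ABM if and only if all these models approach their equilibrium in the joint limit of large time and population. This is also equivalent to concentration of their stationary distributions under all vanishing perturbations of the rates, a class that covers both kinds of uncertainty proposed in \cite{CFZ}. Theorem~\ref{thm:plain} removes the perturbations for dense graphs and for sparse graphs that are close to a bounded kernel. We do not know whether they can be removed for all undirected graphs. Theorem~\ref{thm:atm} shows that, on undirected graphs, ATM is necessary as well as sufficient for the robust form of the invariance principle of \cite{CFZ}.

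Sufficiency follows by applying the generator argument of \cite{CFZ} to each block. The substance of the paper is necessity. That a stable homogeneous state can be destabilized by spatial coupling is Turing's idea \cite{Turing}, studied on networks in \cite{NM}. However, linear instability need not produce a lasting pattern \cite{Krause}, and we must treat stationary distributions of nonreversible chains on arbitrary graphs. We construct a model in which the agents collectively evaluate $T^2(I-T)$ on their own states, where $T$ is a random walk matrix. This operator vanishes on block mixing networks. On the other networks, an energy of Hopfield type \cite{Hopfield} shows that an arbitrarily weak signal from a single agent produces a pattern whose size does not depend on the strength of the signal. Two auxiliary steps adapt known arguments: a graph decomposition due to Kun \cite{Kun}, and a bounded-horizon approximation of the kind proved in \cite{SK}.

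Section~\ref{sec:model} introduces the models and the problem, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} gives examples. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes, and the Appendices contain the two auxiliary steps.

{\bf Notation.} A graph $\mc G=(\mc V,\mc E)$ has $n$ nodes, $m\ge1$ directed links, and no self-loops. It is undirected if $\mc E$ is symmetric. The out-degree of $u$ is $d_u$, and $\ov d=m/n$. We put $M_{uv}=1/\ov d$ if $(u,v)\in\mc E$ and $M_{uv}=0$ otherwise, and $r=M\one$, so that $r_u=d_u/\ov d$. A \emph{network} is a sequence of graphs with $n\to\infty$; we usually omit the index $n$.

On $\R^{\mc V}$ we use $\ip fg=n^{-1}\sum_uf_ug_u$ and the normalized norms $\|f\|_1=\ip{|f|}{\one}$ and $\|f\|=\ip ff^{1/2}$. Scalar functions act entrywise. For a matrix $N$, let
$$\|N\|_*=\max\{\ip f{Ng}:\ f,g\in[-1,1]^{\mc V}\}\,.$$
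This lies between the cut norm $\max_{\mc S,\mc U}|\ip{\one_{\mc S}}{N\one_{\mc U}}|$ and four times the cut norm. It is at most $n^{-1}\sum_{u,v}|N_{uv}|$, and it does not increase when $N$ is multiplied by a doubly stochastic matrix. The simplex over a finite set $\mc A$ is $\mc P(\mc A)$, with Euclidean norm $|\cdot|$. Constants denoted by $C$ do not depend on $n$ and may change from line to line.

\section{PIN models and problem description}\label{sec:model}
A PIN model consists of a finite state set $\mc A$, a number $\rho\in[0,1]$, and row-stochastic matrices $P$ and $\phi(\ell)$, $\ell\in\mc A$. On a graph $\mc G$ it defines a Markov chain $\Xi(t)$ on $\mc A^{\mc V}$. In configuration $\xi$, an agent $u$ in state $i=\xi_u$ jumps to $j\ne i$ at rate
\begin{equation}\label{eq:rates}
q_u(\xi,j)=(1-\rho)P_{ij}+\rho\sum_vM_{uv}\phi_{ij}(\xi_v)\,.
\end{equation}
This is the chain of \cite{CFZ} run at the ticks of a Poisson clock of rate $n$, so it has the same stationary distributions. The \emph{type} $\theta(\xi)\in\mc P(\mc A)$ is the vector of state frequencies in $\xi$. The mean-field ODE is
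\begin{equation}\label{eq:ode}
\dot\theta=\ov D(\theta):=\Big((1-\rho)P^\top+\rho\sum_\ell\theta_\ell\phi(\ell)^\top-I\Big)\theta\,,
\end{equation}
and its flow on $\mc P(\mc A)$ is denoted by $\Phi_t$. A \emph{mean-field Lyapunov function} is a class-$C^2$ function $V\ge0$ such that $\dot V:=\nabla V\cdot\ov D\le0$ on $\mc P(\mc A)$.

\begin{definition}
A PIN model is \emph{irreducible} if $\rho<1$ and $P$ is irreducible. It is \emph{stable} if \eqref{eq:ode} has a globally asymptotically stable equilibrium $\theta^*$, or equivalently if $\Phi_t(\theta)\to\theta^*$ uniformly on $\mc P(\mc A)$.
\end{definition}

\begin{definition}
An \emph{$\alpha$-perturbation} of a PIN model on $\mc G$ is a Markov chain on $\mc A^{\mc V}$ with single-agent jumps whose rates $\tilde q$ satisfy
$$\frac1n\sum_u\sum_{j\ne\xi_u}|\tilde q_u(\xi,j)-q_u(\xi,j)|\le\alpha\,,\qquad\forall\xi\,.$$
A \emph{vanishing perturbation} on a network is a sequence of $\alpha_n$-perturbations with $\alpha_n\to0$.
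\end{definition}

Vanishing perturbations allow small errors in all the rates. They also allow $o(n)$ agents to replace their mutation rule by an arbitrary rule with bounded rates. We study three properties of a network. Each is required to hold \emph{for every irreducible stable PIN model}.
\begin{itemize}
\item[(L)] \emph{Long-run validity:} $\max_\xi\E_\xi|\theta(\Xi(t))-\theta^*|\to0$ as $\min\{n,t\}\to\infty$.
\item[(S)] \emph{Stationary validity:} the stationary distributions $\mu_n$ satisfy $\E_{\mu_n}|\theta(\xi)-\theta^*|\to0$.
\item[(R)] \emph{Robust stationary validity:} the same holds for all stationary distributions of all vanishing perturbations.
\end{itemize}
Each of (L) and (R) implies (S), and all three pass to subsequences.

\begin{remark}\label{rem:build}
Two observations will be used to build models. First, any rates $a_{ij}+\sum_vM_{uv}b_{ij}(\xi_v)$ with $a,b\ge0$ have the form \eqref{eq:rates} after a constant change of time scale, which affects none of our statements. Second, \eqref{eq:ode} is the forward equation of one agent whose rates depend on $\theta(t)$. So a model is stable if these rates converge, uniformly in $\theta(0)$, to those of a fixed irreducible chain.
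\end{remark}

\section{Main results}\label{sec:results}
\subsection{Asymptotically block mixing networks}
For a partition $\Pi$ of $\mc V$, let $J_\Pi$ be the matrix that averages over each block: its $(u,v)$ entry is $1/|\mc C|$ if $u$ and $v$ lie in the same block $\mc C$, and $0$ otherwise. Write $\mc E_{\mc S\mc U}=\mc E\cap(\mc S\times\mc U)$.

\begin{definition}
The \emph{block mixing gap} of $\mc G$ is
$$B_{\mc G}=\min_\Pi\max_{\mc S,\mc U\subseteq\mc V}\left|\frac{|\mc E_{\mc S\mc U}|}m-\sum_{\mc C\in\Pi}\frac{|\mc S\cap\mc C|\,|\mc U\cap\mc C|}{n|\mc C|}\right|\,.$$
A network is \emph{asymptotically block mixing (ABM)} if $B_{\mc G_n}\to0$.
\end{definition}

The maximum is the cut norm of $M-J_\Pi$, so an optimal partition satisfies $\|M-J_\Pi\|_*\le4B_{\mc G}$. Neither the number nor the sizes of the blocks are restricted.

A network is ATM \cite{CFZ} if $|\mc E_{\mc S\mc U}|/m-|\mc S||\mc U|/(n(n-1))\to0$ uniformly over disjoint $\mc S,\mc U$. This is equivalent to $\|M-J_{\{\mc V\}}\|_*\to0$. Indeed, if $N$ has zero diagonal and $\mc R$ is a uniformly random set, then $\ip{\one_{\mc S}}{N\one_{\mc U}}=4\E\ip{\one_{\mc S\cap\mc R}}{N\one_{\mc U\setminus\mc R}}$, so disjointness costs only a constant factor. Thus ATM is the one-block case of ABM.

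For undirected graphs, ABM can be tested without finding a partition. Let $T$ be the Metropolis matrix: $T_{uv}=1/\max\{d_u,d_v\}$ on links, $T_{uv}=0$ on other pairs $u\ne v$, and the diagonal makes the rows sum to one. It is symmetric and stochastic, and it equals $M$ on regular graphs. Put
$$\Delta_{\mc G}=\|r-\one\|_1+\|T^2-T\|_*\,.$$

\begin{proposition}\label{prop:structure}
For every undirected graph,
\begin{equation}\label{eq:MT}
\frac1n\sum_{u,v}|M_{uv}-T_{uv}|\le4\|r-\one\|_1\,,
\end{equation}
and $\Delta_{\mc G}/64\le B_{\mc G}\le C\Delta_{\mc G}$ with an absolute constant $C$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:structure}.\end{IEEEproof}

\subsection{Concentration on block mixing networks}
Let $\theta^{\mc C}(\xi)$ be the type of the agents in a block $\mc C$, and let $p_{\mc C}=|\mc C|/n$.

\begin{theorem}\label{thm:suff}
Consider an $\alpha$-perturbation of a PIN model on a possibly directed graph $\mc G$. Let $\Pi$ be an optimal partition.
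\begin{itemize}
\item[(a)] If $V$ is a mean-field Lyapunov function and $\mu$ is stationary, then
$$\E_\mu\sum_{\mc C\in\Pi}p_{\mc C}\,|\dot V(\theta^{\mc C}(\xi))|\le C(B_{\mc G}+\alpha)\,,$$
where $C$ depends only on the model and on $V$.
\item[(b)] If the model is stable, then for every $\delta>0$ there are $t_\delta$ and $C_\delta$, depending only on the model and on $\delta$, such that
$$\E_\xi|\theta(\Xi(t))-\theta^*|^2\le\delta+C_\delta(B_{\mc G}+\alpha)\,,\qquad\forall\xi,\ \forall t\ge t_\delta\,.$$
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:drift}.\end{IEEEproof}

\subsection{Necessary and sufficient conditions}
\begin{theorem}\label{thm:main}
For every undirected network, the following are equivalent:
\begin{itemize}
\item[(i)] the network is ABM;
\item[(ii)] $\Delta_{\mc G_n}\to0$;
\item[(iii)] long-run validity (L) holds;
\item[(iv)] robust stationary validity (R) holds.
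\end{itemize}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:proofmain}.\end{IEEEproof}\medskip

No assumption is made on degrees, density, or convergence of the graphs. Condition (iii) involves no perturbation. For a large class of networks, the perturbations can be dropped from (iv) as well.

\begin{definition}
A network is \emph{diffuse} if there are $\Lambda<\infty$ and matrices $\tilde M_n$ with entries in $[0,\Lambda/n]$ such that $\|M_n-\tilde M_n\|_*\to0$.
\end{definition}

Every dense network, meaning $\liminf m/n^2>0$, is diffuse. So are many sparse random networks; see Example~\ref{ex:sbm}.

\begin{theorem}\label{thm:plain}
A diffuse undirected network has property (S) if and only if it is ABM.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:proofplain}.\end{IEEEproof}\medskip

Our last result concerns models that need not be stable. It identifies the exact scope of the robust form of \cite[Theorem 1]{CFZ}.

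\begin{theorem}\label{thm:atm}
An undirected network is ATM if and only if it has the following property. For every irreducible PIN model, every mean-field Lyapunov function $V$, and all stationary distributions $\mu_n$ of every vanishing perturbation,
\begin{equation}\label{eq:invariance}
\lim_{n\to\infty}\mu_n\{\xi:\ \dot V(\theta(\xi))>-\delta\}=1\,,\qquad\forall\delta>0\,.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:proofatm}.\end{IEEEproof}

\section{Examples of applications}\label{sec:examples}
\begin{example}[Cliques]
Take disjoint cliques of a common size $N\to\infty$, with $N\le n/2$, and add $o(m)$ arbitrary undirected links. The network is ABM but not ATM. Every stable model reaches its mean-field equilibrium, although the graph may be connected and have arbitrarily narrow bottlenecks.
\end{example}

\begin{example}[Stochastic block model]\label{ex:sbm}
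Split the nodes into two equal communities, with labels $\sigma_u=\pm1$. Connect pairs independently, with probability $p_n$ within communities and $q_n$ across them. Assume $n(p_n+q_n)\to\infty$ and $(p_n-q_n)/(p_n+q_n)\to\lambda$. Bernstein's inequality and a union bound over pairs of sets give, almost surely, $\|M-\tilde M\|_*\to0$ with $\tilde M_{uv}=(1+\lambda\sigma_u\sigma_v)/n$. Hence the network is diffuse and $\Delta_{\mc G_n}\to|\lambda^2-\lambda|$. By Theorems~\ref{thm:main} and~\ref{thm:plain}, property (S) holds if and only if $\lambda\in\{0,1\}$. Thus mean-field theory is universally valid for fully mixed and for asymptotically separated communities, and for no intermediate coupling.
\end{example}

\begin{example}[Rings and hypercubes]
On a regular graph, an eigenvector $f\in[-1,1]^{\mc V}$ of $T$ with eigenvalue $\lambda$ gives $\Delta_{\mc G}\ge|\lambda^2-\lambda|\,\|f\|_1$. On the hypercube, take $\lambda=-1$. On a ring with $k\to\infty$ neighbors on each side and $k\le n/8$, take $f_u=\cos(\omega u)$ with $\omega\in2\pi\mathbb Z/n$ and $\omega k\in[\pi/4,\pi/2]$. Then $\|f\|_1\ge1/2$ and eventually $\lambda\in[0.6,0.95]$. So (L) and (R) fail on these networks, however fast the degree grows.
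\end{example}

\begin{example}[Directed graphs]
Theorem~\ref{thm:main} does not extend to directed graphs. Split the nodes into equal sets of leaders and followers, and let each node point to all leaders other than itself. Taking $\mc S=\mc V$ and $\mc U$ the followers gives $B_{\mc G}\ge1/2$. Yet (L) holds. The type of the leaders approaches $\theta^*$ by Theorem~\ref{thm:suff}. Given the leaders, the followers are independent chains whose rates approach those of an irreducible chain with invariant law $\theta^*$.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Mean drift on blocks}\label{sec:drift}
For a partition $\Pi$ and $f:\mc P(\mc A)\to\R$, let $\hat f(\xi)=\sum_{\mc C\in\Pi}p_{\mc C}f(\theta^{\mc C}(\xi))$.

\begin{lemma}\label{lem:drift}
For every partition, $|\Pi|/n\le\|M-J_\Pi\|_*$. If $\mc L$ is the generator of an $\alpha$-perturbation and $f$ is of class $C^2$, then
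$$\Big|\mc L\hat f(\xi)-\sum_{\mc C}p_{\mc C}(\nabla f\cdot\ov D)(\theta^{\mc C}(\xi))\Big|\le C(\|M-J_\Pi\|_*+\alpha)\,,$$
where $C$ depends only on $|\mc A|$ and on the $C^2$ norm of $f$.
\end{lemma}
\begin{IEEEproof}
Since $M$ has zero diagonal, a vector $\sigma$ of independent fair signs gives $\E\ip\sigma{(J_\Pi-M)\sigma}=|\Pi|/n$. This proves the first claim.

A jump changes $\hat f$ by at most $C/n$. Replacing $\tilde q$ by $q$, and then $M$ by $J_\Pi$ in \eqref{eq:rates}, therefore changes $\mc L\hat f$ by at most $C(\alpha+\|M-J_\Pi\|_*)$. With the new rates, the drift of $\theta^{\mc C}$ is exactly $\ov D(\theta^{\mc C})$. The Taylor remainder contributes at most $Cp_{\mc C}/|\mc C|=C/n$ per block, hence at most $C|\Pi|/n$ in total.
\end{IEEEproof}\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:suff}]
Part (a) follows from $\E_\mu\mc L\hat V=0$ and $\dot V\le0$. For (b), choose $t_\delta$ with $|\Phi_{t_\delta}(\theta)-\theta^*|^2\le\delta$ for all $\theta$. The smooth functions $f_t(\theta)=|\Phi_{t_\delta-t}(\theta)-\theta^*|^2$, $0\le t\le t_\delta$, satisfy $\partial_tf_t+\nabla f_t\cdot\ov D=0$. Dynkin's formula and Lemma~\ref{lem:drift} give
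$$\E_\xi\hat f_{t_\delta}(\Xi(t_\delta))\le\delta+C_\delta(B_{\mc G}+\alpha)\,.$$
By convexity, $\hat f_{t_\delta}(\xi)\ge|\theta(\xi)-\theta^*|^2$. The Markov property extends the bound to all $t\ge t_\delta$.
\end{IEEEproof}

\subsection{Degrees}
From now on, a \emph{register} is a $\pm1$-valued component of an agent's state. To \emph{randomize} a register is to replace it by an independent fair sign. The next lemma is a stationary counterpart of the degree conditions in \cite{Keliger}.

\begin{lemma}\label{lem:degrees}
On any network, property (S) implies $\|r-\one\|_1\to0$ and $\ov d\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let agent $u$ jump from $0$ to $1$ at rate $1+r_u$, and back at rate $1$. This model is irreducible and stable, with $\theta_0^*=1/3$. Since $r$ has average $1$, the Cauchy--Schwarz inequality gives, in stationarity,
$$\E\theta_0-\frac13=\frac1n\sum_u\Big(\frac1{2+r_u}-\frac13\Big)=\frac1n\sum_u\frac{(r_u-1)^2}{9(2+r_u)}\ge\frac{\|r-\one\|_1^2}{27}\,.$$
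This proves the first claim.

Next, give each agent three registers $X,Y,Z$, each randomized at rate $1$. In addition, let $Y_u$ and $Z_u$ each copy $X_v$ at rate $M_{uv}$, independently. By Remark~\ref{rem:build}, the model is stable and $\theta^*$ is uniform. In stationarity the $X_v$ are independent fair signs. The identities $\E\mc L(Y_uX_v)=\E\mc L(Z_uX_v)=0$ give $\E Y_uX_v=\E Z_uX_v=M_{uv}/(2+r_u)$ for $v\ne u$. Then $\E\mc L(Y_uZ_u)=0$ gives
$$\E Y_uZ_u=\frac{\sum_vM_{uv}^2}{(1+r_u)(2+r_u)}=\frac{r_u}{\ov d\,(1+r_u)(2+r_u)}\,.$$
Hence $\E\ip YZ=(1/6+o(1))/\ov d$. By (S), this tends to zero.
\end{IEEEproof}

\subsection{A test model}\label{sec:test}
Suppose that an undirected network has property (S) but is not ABM. By Lemma~\ref{lem:degrees} and Proposition~\ref{prop:structure}, along a subsequence $\|T-T^2\|_*\ge\eta>0$. So there are $\psi\in\{\pm1\}^{\mc V}$ with $\|(T-T^2)\psi\|\ge\eta$. Put
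$$Q=\tfrac1{12}T^2(I-T)\,.$$
This matrix is positive semidefinite, and its operator norm on $\ell^1$, $\ell^2$, and $\ell^\infty$ is at most $1/6$. Since $(T-T^2)^2\preceq24Q$, we have $\|Q\psi\|\ge\ip\psi{Q\psi}\ge\eta^2/24=:\kappa$. Throughout this subsection and the next two, we therefore assume
\begin{equation}\label{eq:standing}
\|r-\one\|_1\to0\,,\qquad\ov d\to\infty\,,\qquad\|Q\psi\|\ge\kappa>0\,.
\end{equation}

Let $K=2p+1$. Let $\maj$ be the majority of $K$ signs, extended multilinearly to $[-1,1]^K$. The function $F(b)=\frac12\maj(b,\dots,b)$ is odd, bounded by $1/2$, and satisfies
\begin{equation}\label{eq:F}
F'(b)=\beta(1-b^2)^p\,,\qquad\beta=\frac K2\binom{2p}p4^{-p}\,,\qquad\frac{\sqrt p}2\le\beta\le\frac{\sqrt K}2\,.
\end{equation}
Fix any $p$ with $\beta\ge2/\kappa^2$. As $\kappa\le1/6$, this gives $\beta\ge72$. Put $\eps=1/(3\beta^2)$.

In the \emph{test model}, each agent has registers $S,X,Y,Z,W^1,\dots,W^K$, updated separately as follows:
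\begin{itemize}
\item $S_u$ is randomized at rate $1$;
\item $X_u$ is randomized at rate $\eps/2$, and set to $\maj(W_u^1,\dots,W_u^K)$ at rate $\eps/2$;
\item $Y_u$ is randomized at rate $1/3$, set to $X_u$ at rate $1/3$, and set to $-X_v$ at rate $M_{uv}/3$;
\item $Z_u$ is randomized at rate $1/2$, and set to $Y_v$ at rate $M_{uv}/2$;
\item each $W^k_u$ is randomized at rate $1/2$, and set to $Z_v$ at rate $M_{uv}/2$.
\end{itemize}
This is an irreducible PIN model. It depends on the network only through $\kappa$.

The model is stable. In the mean-field ODE, the two contributions of $X$ to the mean of $Y$ cancel, so the means of $Y$ and $Z$ obey $\dot y=-y$ and $\dot z=-z+y/2$. Both tend to zero. The law of $(W^1,\dots,W^K)$ then tends to the uniform law, and so the mean of $X$ tends to zero. All these limits are uniform in the initial condition, and Remark~\ref{rem:build} applies. Under $\theta^*$ the $W^k$ are independent fair signs. Thus \emph{the observable $\ip{W^1}{W^2}$ is a linear function of the type that vanishes at $\theta^*$}.

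Fix an agent $o$ and write $s(t)=S_o(t)$. This process flips at rate $1/2$, autonomously. For $0\le\alpha\le1$, the \emph{$\alpha$-test model} is obtained by replacing the fair sign that randomizes $X_u$ with a sign of mean $\alpha\psi_us(t)$. It is an $\alpha$-perturbation of the test model. Given the path of $s$, consider the following system for vectors in $[-1,1]^{\mc V}$:
\begin{equation}\label{eq:system}
\begin{aligned}
\dot x&=\eps\big(-x+\tfrac12\maj(w^1,\dots,w^K)+\tfrac12\alpha s\psi\big)\,,&\qquad\dot y&=-y+\tfrac13(I-T)x\,,\\
\dot z&=-z+\tfrac12Ty\,,&\dot w^k&=-w^k+\tfrac12Tz\,.
\end{aligned}
\end{equation}

Call a law on configurations \emph{admissible} if the agents are independent, each $S_u$ is independent of the other registers, and $W^1_u,\dots,W^K_u$ are independent. Point masses are admissible. Given an admissible initial law, start \eqref{eq:system} from the means of the registers.

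Define an auxiliary process $\ov\Xi$ with the same initial configuration and the same $S$-registers as $\Xi$. Its rules are those of $\Xi$, except for copying from neighbors. Agent $u$ copies at total rate $1/3$ or $1/2$, as though $r_u=1$. In place of $X_v$, $Y_v$, and $Z_v$, it reads independent signs of means $(Tx)_u$, $(Ty)_u$, and $(Tz)_u$. Given $s$, the agents of $\ov\Xi$ are independent, their $W^k$ registers are independent, and the means of their registers solve \eqref{eq:system}. For $\alpha=0$, the law of $\ov\Xi(t)$ is admissible.

\begin{lemma}\label{lem:coupling}
For all $\tau,\gamma>0$ there is $c>0$ such that the following holds for large $n$, uniformly in $\alpha$ and in the admissible initial law. The processes can be coupled so that, for each $t\le\tau$, with probability at least $1-e^{-cn}$, the configurations $\Xi(t)$ and $\ov\Xi(t)$ differ at no more than $\gamma n$ agents and $\|T(X(t)-x(t))\|_1\le\gamma$.
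\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:coupling}.\end{IEEEproof}\medskip

Write $w=w^1$. Since $w^k-w$ decays like $e^{-t}$, Lemma~\ref{lem:coupling} gives, with the same uniformity and for $t\le\tau$,
\begin{equation}\label{eq:detect}
\E\ip{W^1(t)}{W^2(t)}=\E\ip{w^1(t)}{w^2(t)}+o(1)\ge\E\|w(t)\|^2-2e^{-t}-o(1)\,.
\end{equation}

We now construct an energy for \eqref{eq:system}. Let $\Psi(b)=\int_0^bF$. For $x\in[-2,2]^{\mc V}$, put
$$H(x)=\ip{\Psi(Qx)}\one-\tfrac12\ip x{Qx}\,,\qquad g(x)=F(Qx)-x\,,\qquad G(x)=\ip{g(x)}{Qg(x)}\,,$$
so that $\nabla H=Qg$. If $x$ were frozen, $w$ would converge to $Qx$. The lag is measured by
$$e_1=Qx-\tfrac14T^2y\,,\qquad e_2=\tfrac14T^2y-\tfrac12Tz\,,\qquad e_3=\tfrac12Tz-w\,,$$
which sum to $Qx-w$. Let $|e|^2=\sum_i\|e_i\|^2$, and set
$$a=\eps\alpha/2\,,\qquad\tilde x=x+as\psi\,,\qquad U=H(\tilde x)-3\|e_1\|^2-2\|e_2\|^2-\|e_3\|^2\,.$$
Finally, let $D_0=\frac12\sum_k\|w^k(0)-w(0)\|\le K$. Note that $|U|$ is bounded by an absolute constant.

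\begin{lemma}\label{lem:energy}
Let $\mc L$ be the generator of the Markov process formed by \eqref{eq:system} and $s$. Along every trajectory,
\begin{equation}\label{eq:energy}
\mc LU\ge\tfrac14\eps G(\tilde x)+\tfrac14|e|^2+a^2\big(1-\beta p\|w\|^2\big)-D_0^2e^{-2t}\,.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $g=g(\tilde x)$ and $G=G(\tilde x)$. Then $\dot x=\eps(g+\omega)+as\psi$, where
$$\omega=\big[F(w)-F(Q\tilde x)\big]+as\psi+\big[\tfrac12\maj(w^1,\dots,w^K)-F(w)\big]\,.$$
The first bracket has norm at most $\beta(\sqrt3|e|+a/6)$, and the last has norm at most $D_0e^{-t}$. Hence $\|\omega\|\le\sqrt3\beta|e|+\beta a+D_0e^{-t}$. By the choice of $\eps$,
\begin{equation}\label{eq:omega}
\eps\|\omega\|^2\le3|e|^2+a^2+D_0^2e^{-2t}\,.
\end{equation}

From \eqref{eq:system} we have $\dot e_i=e_{i-1}-e_i$, with $e_0=Q\dot x$. Thus $\frac d{dt}\|e_i\|^2\le\|e_{i-1}\|^2-\|e_i\|^2$, and
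\begin{equation}\label{eq:lag}
\frac d{dt}\big(3\|e_1\|^2+2\|e_2\|^2+\|e_3\|^2\big)\le3\|Q\dot x\|^2-|e|^2\le\tfrac32\eps^2G+\tfrac14\eps^2\|\omega\|^2+\tfrac14a^2-|e|^2\,.
\end{equation}

At rate $1/2$, the vector $\tilde x$ jumps by $-2as\psi$. In the Taylor expansion of $H$, the first-order effect of this jump cancels the term $as\psi$ in $\dot x$. Therefore
\begin{equation}\label{eq:LH}
\mc LH(\tilde x)=\eps\ip{Qg}{g+\omega}+a^2\Upsilon\ge\tfrac12\eps G-\tfrac1{12}\eps\|\omega\|^2+a^2\Upsilon\,,
\end{equation}
where $\Upsilon=\ip{F'(Qx')}{(Q\psi)^2}-\ip\psi{Q\psi}$ for some $x'$ between $x-a\psi$ and $x+a\psi$. Combining \eqref{eq:omega}--\eqref{eq:LH} with $\eps\le1/6$ gives
$$\mc LU\ge\tfrac14\eps G+\tfrac58|e|^2+a^2\big(\Upsilon-\tfrac38\big)-D_0^2e^{-2t}\,.$$

It remains to bound $\Upsilon$. We have $F'(b)\ge\beta(1-pb^2)$, $|Q\psi|\le1/6$, and $\|Qx'\|^2\le3\|w\|^2+9|e|^2+a^2/12$. Hence
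$$\Upsilon\ge\beta\kappa^2-\tfrac16-\beta p\big(\|w\|^2+|e|^2+a^2\big)\,.$$
Now $\beta\kappa^2\ge2$, and \eqref{eq:F} gives $\beta pa^2\le4\beta^3(\eps/2)^2\le1/4$. This proves \eqref{eq:energy}.
\end{IEEEproof}\medskip

The point of \eqref{eq:energy} is that the signal strength $a^2$ multiplies both $1$ and $\beta p\|w\|^2$. The resulting lower bound on the pattern is therefore independent of $\alpha$.

\begin{proposition}\label{prop:pattern}
Under \eqref{eq:standing}, for every fixed $\alpha\in(0,1]$, the stationary distributions $\mu_n^\alpha$ of the $\alpha$-test model satisfy
$$\liminf_{n\to\infty}\E_{\mu_n^\alpha}\ip{W^1}{W^2}\ge\frac1{\beta p}\,.$$
\end{proposition}
\begin{IEEEproof}
Draw $\Xi(0)$ from $\mu_n^\alpha$, and start \eqref{eq:system} from $\Xi(0)$. Since $U$ is bounded, Dynkin's formula and Lemma~\ref{lem:energy} give
$$\frac1\tau\int_0^\tau\E\|w(t)\|^2\,dt\ge\frac1{\beta p}-\frac C{a^2\tau}\,.$$
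Apply \eqref{eq:detect} conditionally on $\Xi(0)$ and take expectations. By stationarity, its left-hand side is independent of $t$. Average over $[0,\tau]$, let $n\to\infty$, and then let $\tau\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
Proposition~\ref{prop:structure} gives the equivalence of (i) and (ii). By Theorem~\ref{thm:suff}(b), (i) implies (iii) and (iv).

Suppose that (iii) or (iv) holds and that (i) fails. Then (S) holds, so we may assume \eqref{eq:standing}. By Proposition~\ref{prop:pattern} and a diagonal argument, there is a sequence $\alpha_n\to0$ such that
\begin{equation}\label{eq:fail}
\E_{\mu_n^{\alpha_n}}\ip{W^1}{W^2}\ge\frac1{2\beta p}
\end{equation}
for all large $n$. This contradicts (iv).

If (iii) holds, there is a fixed $t$ such that the unperturbed test model satisfies $\E_\xi\ip{W^1(t)}{W^2(t)}\le1/(4\beta p)$ for all $\xi$ and all large $n$. The vector field in \eqref{eq:system} is Lipschitz in the supremum norm, uniformly in $n$. So replacing $\alpha=0$ by $\alpha_n$ changes its solution at time $t$ by $O(\alpha_n)$. By the equality in \eqref{eq:detect}, the $\alpha_n$-test model satisfies the same bound up to $o(1)$. Averaging over $\xi\sim\mu_n^{\alpha_n}$ contradicts \eqref{eq:fail}. \hfill$\blacksquare$

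\subsection{Proof of Theorem~\ref{thm:plain}}\label{sec:proofplain}
Sufficiency follows from Theorem~\ref{thm:suff}. For necessity, suppose that (S) holds and the network is not ABM. Assume \eqref{eq:standing} and take $\alpha=0$. In the spirit of \cite{FW}, we show that a pattern is exponentially easier to create than to destroy.

\emph{Step 1: a gap in the critical values of $H$.} We use the compactness theorem of Lov\'asz and Szegedy \cite{LS}: every sequence of symmetric measurable kernels $[0,1]^2\to[0,\Lambda]$ has a subsequence that converges in cut norm after measure-preserving rearrangements of $[0,1]$.

We may take $\tilde M_n$ symmetric, and \eqref{eq:MT} gives $\|T_n-\tilde M_n\|_*\to0$. Identify the nodes with suitable cells of measure $1/n$ in $[0,1]$, and each matrix $N$ with the step kernel $nN_{uv}$. Along a subsequence, $T_n$ then converges in the $L^\infty\to L^1$ norm to a symmetric Markov operator $T_\infty$ with kernel at most $\Lambda$. Hence $Q_n\to Q_\infty=T_\infty^2(I-T_\infty)/12$ in that norm. By uniform boundedness on $L^\infty$, the convergence also holds in the $L^\infty\to L^2$ norm. The operator $Q_\infty$ has kernel bounded by $\Lambda$, so it is Hilbert--Schmidt.

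The numbers $\beta=\beta_p$ in \eqref{eq:F} are strictly increasing, and $\sum_p\beta_p^{-2}=\infty$. Since the eigenvalues of $Q_\infty$ are square summable, we can choose $p$ so that $\beta\ge2/\kappa^2$ and $I-\beta Q_\infty$ is invertible.

We claim that there is $c_0>0$ with the following property. For each $b\in(0,c_0]$ there is $\gamma>0$ such that, for all large $n$ and all $x\in[-1,1]^{\mc V}$,
\begin{equation}\label{eq:gap}
G(x)\le\gamma\quad\Longrightarrow\quad H(x)\notin[b,4c_0]\,.
\end{equation}

To see this, consider any subsequence with $G(x_n)\to0$ and $H(x_n)\to\ell>0$. We may assume that $x_n\to x$ weakly. Then $Q_nx_n\to h:=Q_\infty x$ in $L^2$, and $|h|\le1/6$. Since $\|Q_ng(x_n)\|^2\le G(x_n)$, we have $h=Q_\infty F(h)$. It follows that $\ip xh=\ip h{F(h)}$, and so
$$\ell=\int_0^1\big(\Psi(h)-\tfrac12hF(h)\big)\,.$$
In particular, $h\ne0$. As $F$ is odd and strictly concave on $[0,1]$, the integrand is positive for $h\ne0$. It is asymptotic to $\beta ph^4/12$ at zero. Thus $\ell\ge\|h\|^4/C$. On the other hand, $\|h\|_\infty\le\Lambda\beta\|h\|$, and therefore
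$$\|h\|\le C\|(I-\beta Q_\infty)h\|=C\|Q_\infty(F(h)-\beta h)\|\le C\|h\|^3\,.$$
So $\ell$ is bounded below by a positive constant that does not depend on the sequence $x_n$. Calling this constant $5c_0$ proves \eqref{eq:gap}.

\emph{Step 2: deterministic trapping.} Put $\hat U(t)=U(t)-D_0^2e^{-2t}/2$. By Lemma~\ref{lem:energy}, $\hat U$ is nondecreasing, with derivative at least $(\eps G+|e|^2)/4$. Also $H(x(t))\ge\hat U(t)$. For each $b\in(0,c_0]$ there is $\tau_b$ such that, for large $n$, every solution of \eqref{eq:system} satisfies
\begin{equation}\label{eq:trap}
H(x(t))\ge b\ \text{ on }[0,\tau_b]\quad\Longrightarrow\quad H(x(t))\ge3c_0\ \text{ on }[\tau_b,\infty)\,.
\end{equation}
Indeed, $\hat U$ is bounded, so at some $t'\in[\tau_b/2,\tau_b]$ we have $\eps G+|e|^2\le C/\tau_b$. If $\tau_b$ is large enough, \eqref{eq:gap} gives $H(x(t'))>4c_0$, and then $\hat U(t')\ge3c_0$.

\emph{Step 3: patterns are rarely destroyed.} Run the test model in stationarity. Call the multiples of $c_0/2$ grid times, and fix a grid time $\tau\ge\tau_{c_0}$. Let $A_j$ be the event that $H(X(t))\ge2c_0$ at all grid times in $[j\tau,(j+1)\tau]$.

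On the cube $[-1,1]^{\mc V}$ we have $|H(x)-H(x')|\le\|T(x-x')\|_1$. Moreover, $t\mapsto H(x(t))$ is $1$-Lipschitz. Apply Lemma~\ref{lem:coupling} conditionally on $\Xi(0)$. For some $c>0$, outside an event of probability $e^{-cn}$, we have $|H(X(t))-H(x(t))|\le c_0/2$ at all grid times in $[0,2\tau]$. In that case $A_0$ implies $H(x(t))\ge c_0$ on $[0,\tau]$, and \eqref{eq:trap} then implies $A_1$. Hence $\P(A_0\setminus A_1)\le e^{-cn}$.

By stationarity, $\P(A_{j+1}\setminus A_j)=\P(A_j\setminus A_{j+1})\le e^{-cn}$. So, for every $l$,
\begin{equation}\label{eq:upper}
\P(A_l\setminus A_0)\le l\,e^{-cn}\,.
\end{equation}

\emph{Step 4: patterns are created at small cost.} Consider the initial data $x=\chi\psi$ and $y=z=w^k=0$. Since $\Psi(b)\ge\beta(b^2/2-pb^4/12)$, they give
$$\hat U(0)=H(\chi\psi)-3\chi^2\|Q\psi\|^2\ge\big((\beta/2-3)\kappa^2-\tfrac1{12}\big)\chi^2-C\chi^4\ge\chi^2/3$$
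for small $\chi>0$. Fix such a $\chi$, small enough that also $b:=\chi^2/4\le c_0$ and
\begin{equation}\label{eq:chi}
(K+4)\chi+2\chi\log\frac4{\eps\chi}\le\frac c2\,.
\end{equation}
The quantity $\hat U(0)$ is Lipschitz in the initial data, uniformly in $n$. So there is $\zeta\in(0,c_0]$ such that $\hat U(0)\ge b$ whenever each initial vector is within distance $\zeta$ of the one above. By \eqref{eq:trap}, all these solutions have $H(x(t))\ge3c_0$ for $t\ge\tau_b$.

Fix $l$ with $l\tau\ge\tau_b+\chi$. Call a configuration \emph{successful} if the chain started from it has, with probability at least $1/2$, $H(X(t-\chi))\ge2c_0$ at all grid times $t\in[l\tau,(l+1)\tau]$. By Lemma~\ref{lem:coupling} and Markov's inequality, a sample from any admissible law whose means lie in the above $\zeta$-neighborhood is successful with probability $1-o(1)$.

Now start \eqref{eq:system} from $\Xi(0)\sim\mu_n$. By (S), $\E_{\mu_n}\ip{W^1}{W^2}\to0$. So \eqref{eq:detect} gives $\E\|w(t)\|^2\le2e^{-t}+o(1)$ on bounded time intervals. The equations for $x,y,z$ form an exponentially stable linear cascade, with input of norm at most $\eps(\beta\|w\|+Ke^{-t})$. Hence there is a fixed $t_0$ such that, for large $n$ and with probability at least $0.9$, all of $x,y,z,w^k$ have norm at most $\zeta$ at time $t_0$.

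Condition on such a value of $\Xi(0)$. Obtain $\xi'$ from $\ov\Xi(t_0)$ by overwriting each $X$-register with $\psi_u$, independently with probability $\chi$. The law of $\xi'$ is admissible, and its means lie in the $\zeta$-neighborhood. Using Lemma~\ref{lem:coupling} again, we find that with probability $1-o(1)$ three things hold: $\xi'$ is successful, it differs from $\Xi(t_0)$ in at most $2\chi n$ registers, and $H(X(t_0))<2c_0$. Since $\Xi(t_0)\sim\mu_n$, a set of $\mu_n$-measure at least $1/2$ consists of configurations with $H<2c_0$ that are within $2\chi n$ flips of a successful configuration.

Every register flips at rate at least $\eps/4$, and the total jump rate is at most $(K+4)n$. The probability that $j\le2\chi n$ prescribed registers flip once each during $[0,\chi]$, in any order, and that nothing else happens, is therefore at least
$$(\eps\chi/4)^j\,e^{-(K+4)\chi n}\ge e^{-cn/2}\,,$$
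by \eqref{eq:chi}. Consequently $\P(A_l\setminus A_0)\ge e^{-cn/2}/4$. For large $n$ this contradicts \eqref{eq:upper}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:atm}}\label{sec:proofatm}
On an ATM network, Lemma~\ref{lem:drift} with one block gives $\E_{\mu_n}|\dot V(\theta(\xi))|\to0$, and \eqref{eq:invariance} follows.

Conversely, assume \eqref{eq:invariance}. For a stable model, let $f\ge0$ be smooth, zero near $\theta^*$, and equal to $1$ outside a prescribed neighborhood of $\theta^*$. By uniform attraction, $V=\int_0^\infty f\circ\Phi_t\,dt$ is an integral over a fixed bounded interval. So $V$ is smooth and $\dot V=-f$. Thus \eqref{eq:invariance} implies (R), and the network is ABM by Theorem~\ref{thm:main}.

Take optimal partitions $\Pi$. If $\sum_{\mc C}p_{\mc C}^2\to1$, then one block contains $n-o(n)$ nodes and the network is ATM. Otherwise, along a subsequence, $\sum_{\mc C}p_{\mc C}(1-p_{\mc C})\ge c_1>0$. We show that this is impossible.

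Give each agent $K=7$ registers $W^k$, so that $\beta=35/32>1$ in \eqref{eq:F}. Let $W_u^k$ be randomized at rate $1/2$, and set to $\maj(W_v)$ at rate $M_{uv}/2$. Write $\theta[\cdot]$ for averages under a type $\theta$, and put $\cov(\theta)=\theta[W^1W^2]-\theta[W^1]\theta[W^2]$. Along \eqref{eq:ode} we have $\frac d{dt}\cov=-2\cov$. So $V=\cov^2$ is a mean-field Lyapunov function with $\dot V=-4V$.

Let $\ov w_{\mc C}$ be the mean of all registers in a block $\mc C$. Let $\sigma_{\mc C}$ be its sign, with ties broken by one fixed register in $\mc C$. Replace $M$ by $J_\Pi$, and replace the fair signs used in $\mc C$ by signs of mean $\alpha\sigma_{\mc C}$, where $\alpha=(|\Pi|/n)^{1/4}$. By Lemma~\ref{lem:drift}, $\alpha\to0$, so this is a vanishing perturbation. In stationarity the blocks are independent, and each is symmetric under a global sign change.

Consider a block of size $N$ and drop its subscript. Each register is refreshed at rate $1$ by a sign of mean $b=(\theta[\maj]+\alpha\sigma)/2$. For $\mc I\subseteq\{1,\dots,7\}$, put $c_{\mc I}=\theta[\prod_{k\in\mc I}W^k]-\ov w^{|\mc I|}$. Then $c_\emptyset=0$ and
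$$\mc Lc_{\mc I}=-|\mc I|c_{\mc I}+b\sum_{k\in\mc I}c_{\mc I\setminus\{k\}}+O(1/N)\,.$$
From $\E\mc L(c_{\mc I}^2)=0$ and induction on $|\mc I|$, we get $\E c_{\mc I}^2=O(1/N)$. Since $\maj$ is multilinear, $\E|\theta[\maj]/2-F(\ov w)|=O(N^{-1/2})$.

Choose $w_0>0$ such that $F(t)\ge t$ on $[0,w_0]$. Let $f$ be smooth and nondecreasing on $\R$, with $f'=1$ up to $w_0/2$ and $f'=0$ beyond $w_0$. We have $f(|t|)\ge f(\sigma t)$, with equality at the current value $t=\ov w$. Hence
$$\mc Lf(|\ov w|)\ge f'(|\ov w|)\,\sigma(b-\ov w)-\frac CN\ge\frac\alpha2f'(|\ov w|)-C\big|\tfrac12\theta[\maj]-F(\ov w)\big|-\frac CN\,.$$
Taking stationary expectations gives $\P(|\ov w|\le w_0/2)\le C/(\alpha\sqrt N)$.

Finally, $\sum_{\mc C}p_{\mc C}|\mc C|^{-1/2}\le(|\Pi|/n)^{1/2}=\alpha^2$. By independence and symmetry of the blocks,
$$\E\cov(\theta(\xi))=\sum_{\mc C}p_{\mc C}(1-p_{\mc C})\,\E\ov w_{\mc C}^2+O(\alpha^2)\ge\frac{c_1w_0^2}4-O(\alpha)\,.$$
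This contradicts \eqref{eq:invariance}. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}
On undirected networks, block mixing is exactly the condition under which every irreducible stable PIN model follows its mean-field prediction in the long run, or robustly in stationarity. Total mixing is exactly the condition for the robust invariance principle. Outside the block mixing class, no argument based only on global stability of the mean-field ODE can justify these predictions; further structure of the model must be used.

Two questions remain open. The first is whether the unperturbed property (S) implies ABM for all undirected networks. Lemma~\ref{lem:degrees} and Theorem~\ref{thm:plain} leave only networks that are not diffuse and have asymptotically equal, diverging degrees, such as rings of range $k\to\infty$ with $k=o(n)$. The second is to find the corresponding characterization for directed networks.

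\appendices
\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}
On a link, $|M_{uv}-T_{uv}|\le|1/\ov d-1/d_u|+|1/\ov d-1/d_v|$. Thus the off-diagonal entries contribute at most $2\|r-\one\|_1$ to \eqref{eq:MT}. The diagonal contributes no more than this, since the entries of $M$ and of $T$ both sum to $n$.

For an optimal $J=J_\Pi$, we have $\|r-\one\|_1=\|(M-J)\one\|_1\le4B_{\mc G}$, and hence $\|T-J\|_*\le20B_{\mc G}$. The identity $T^2-T=T(T-J)+(T-J)J-(T-J)$ gives $\Delta_{\mc G}\le64B_{\mc G}$.

For the upper bound, let $\eta=\|T^2-T\|_*$. By \eqref{eq:MT}, it suffices to find a partition with $\|T-J_\Pi\|_*\le C\eta$. As in \cite{Kun}, we smooth sparse cuts with $T$ and remove them in turn, starting from a smallest one. Write
$$\pi(\mc S)=\frac{|\mc S|}n\,,\qquad\partial\mc S=\ip{\one_{\mc S}}{T\one_{\mc V\setminus\mc S}}\,,\qquad\mc D(f)=\ip f{(I-T)f}=\frac1{2n}\sum_{u,v}T_{uv}(f_u-f_v)^2\,.$$
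For $|f|\le1$ we have $\mc D(Tf)=\ip{Tf}{(T-T^2)f}\le\eta$.

\emph{Smoothing a cut.} Every set $\mc S$ admits a set $\mc S'$ such that
\begin{equation}\label{eq:smooth}
\pi(\mc S\triangle\mc S')\le6\,\partial\mc S\,,\qquad\partial\mc S'\le8\sqrt{\partial\mc S\cdot\mc D(T\one_{\mc S})}\,.
\end{equation}
Indeed, $f=T\one_{\mc S}$ satisfies $\|f-\one_{\mc S}\|_1=2\partial\mc S$. So the set $\mc Z=\{|f-\one_{\mc S}|\ge1/3\}$ has $\pi(\mc Z)\le6\partial\mc S$. For $t$ uniform in $(1/3,2/3)$, the set $\mc S'=\{f>t\}$ differs from $\mc S$ only inside $\mc Z$. A pair separated by $\mc S'$ either meets $\mc Z$ or is separated by $\mc S$. These ordered pairs have total weight $\sum T_{uv}/(2n)\le7\partial\mc S$. Each is separated with probability at most $3|f_u-f_v|$. By Cauchy--Schwarz, $\E\,\partial\mc S'\le3\sqrt{7\partial\mc S\cdot\mc D(f)}$, which proves \eqref{eq:smooth}.

\emph{Constructing the blocks.} Start with $\mc R_1=\mc V$. For $\mc S\subseteq\mc R_i$, let $\partial_i\mc S=\ip{\one_{\mc S}}{T\one_{\mc R_i\setminus\mc S}}$. If $\mc R_i$ is nonempty, choose a smallest nonempty $\mc S_i\subseteq\mc R_i$ with $\partial_i\mc S_i\le\pi(\mc S_i)/48$. Such a set exists because $\partial_i\mc R_i=0$. Let $\mc C_i\subseteq\mc R_i$ minimize
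$$\partial_i\mc C+\tfrac1{24}\pi(\mc C\triangle\mc S_i)\,,$$
and put $\mc R_{i+1}=\mc R_i\setminus\mc C_i$. Comparison with $\mc S_i$ gives $|\mc C_i\triangle\mc S_i|\le|\mc S_i|/2$. So $\mc C_i$ is nonempty, and the procedure ends with a partition $\Pi$. Moreover $|\mc C_i|/2<|\mc S_i|$, so the minimality of $\mc S_i$ gives
\begin{equation}\label{eq:expand}
\partial\mc U\ge\pi(\mc U)/48\qquad\text{whenever }\mc U\subseteq\mc C_i,\ |\mc U|\le|\mc C_i|/2\,.
\end{equation}

Now compare $\mc C_i$ with $\mc C_i'\cap\mc R_i$, where $\mc C_i'$ is given by \eqref{eq:smooth}. This yields
$$\partial_i\mc C_i\le8\sqrt{\partial\mc C_i\cdot\mc D(T\one_{\mc C_i})}+\tfrac14\partial\mc C_i\,.$$
Let $b=\sum_i\partial\mc C_i$, so that $\sum_i\partial_i\mc C_i=b/2$. With independent fair signs $\sigma_i$, we have $\sum_i\mc D(T\one_{\mc C_i})=\E\,\mc D(T\sum_i\sigma_i\one_{\mc C_i})\le\eta$. Summing over $i$ and using Cauchy--Schwarz gives $b/2\le8\sqrt{b\eta}+b/4$. Hence $b\le1024\eta$.

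\emph{Mixing within blocks.} Let $h\ge0$ be supported on at most half of one block. Applying \eqref{eq:expand} to the level sets of $h^2$ gives
$$\frac{\|h\|^2}{48}\le\frac1{2n}\sum_{u,v}T_{uv}|h_u^2-h_v^2|\le\sqrt{2\mc D(h)}\,\|h\|\,,$$
so $\|h\|^2\le C\mc D(h)$. Given $|f|\le1$, subtract from $Tf$ its median on each block, and apply this inequality to the positive and negative parts on each block. Their Dirichlet forms sum to at most $\mc D(Tf)+4b$. With $J=J_\Pi$, we obtain $\|Tf-JTf\|^2\le C\eta$.

Since $Jf$ is constant on blocks, $\|TJ-J\|_*\le2b$. By transposition, $\|JT-J\|_*\le2b$, and so $\|JTf-Jf\|^2\le4b$. Therefore $\|(T-J)f\|^2\le C\eta$ for all $|f|\le1$. As $T-J$ is symmetric, this gives $\|(T-J)^2\|_*\le C\eta$. The identity
$$T-J=(T-J)^2+(T-T^2)+(TJ-J)+(JT-J)$$
now yields $\|T-J\|_*\le C\eta$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}
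Condition on the path of $s$. Couple the two processes so that corresponding flips occur together at the largest possible rate. Let $\nu(t)$ count the agents whose two copies have disagreed by time $t$. Comparing the flip rates shows that the intensity of $\nu$ is at most
$$Cn\big(\|r-\one\|_1+\|MX-Tx\|_1+\|MY-Ty\|_1+\|MZ-Tz\|_1\big)\,.$$
Denote the registers of $\ov\Xi$ by bars, and set
$$R(t)=\|T(\ov X-x)\|_1+\|T(\ov Y-y)\|_1+\|T(\ov Z-z)\|_1\,.$$
We have $\|MX-Tx\|_1\le\|M-T\|_*+2\nu/n+\|T(\ov X-x)\|_1$, and likewise for $Y$ and $Z$. By \eqref{eq:MT} and \eqref{eq:standing}, the intensity is therefore at most $C(\nu+nR)+o(n)$.

The agents of $\ov\Xi$ are independent, so $\E R(t)\le3(n^{-1}\sum_{u,v}T_{uv}^2)^{1/2}$. This tends to zero because $T_{uv}^2\le T_{uv}/\ov d+|T_{uv}-M_{uv}|$. Changing the path of one agent changes $R(t)$ by at most $6/n$. McDiarmid's inequality \cite{McD} states that a function of $n$ independent variables with bounded differences $L/n$ exceeds its mean by $\delta$ with probability at most $e^{-2n\delta^2/L^2}$. Thus, for each $\delta>0$ and $t\le\tau$, both $R(t)$ and $\int_0^\tau R$ are at most $\delta$ outside an event of exponentially small probability.

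Let $A(t)$ be the compensator of $\nu(t)$. The process $\exp(\nu-(e-1)A)$ is a nonnegative supermartingale. So $\nu(t)\le2A(t)+\delta n$ for all $t\le\tau$, except with probability $e^{-\delta n}$. Outside these exceptional events, Gronwall's inequality gives $\nu(\tau)/n\le C_\tau(\delta+o(1))$. Finally, $\|T(X(t)-x(t))\|_1\le2\nu(\tau)/n+R(t)$. Taking $\delta$ small proves the lemma, and all the estimates have the stated uniformity. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Kurtz} T.~G. Kurtz, ``Solutions of ordinary differential equations as limits of pure jump Markov processes,'' \emph{J. Appl. Probab.}, vol.~7, pp.~49--58, 1970.
\bibitem{Benaim} M.~Bena\"im, ``Recursive algorithms, urn processes and chaining number of chain recurrent sets,'' \emph{Ergodic Theory Dynam. Systems}, vol.~18, pp.~53--87, 1998.
\bibitem{BLB} M.~Bena\"im and J.-Y. Le~Boudec, ``On mean field convergence and stationary regime,'' arXiv:1111.5710, 2011.
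\bibitem{Sandholm} W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.
\bibitem{Ying} L.~Ying, ``On the rate of convergence of mean-field models: Stein's method meets the perturbation theory,'' arXiv:1510.00761, 2015.
\bibitem{Keliger} D.~Keliger, ``Markov processes on quasi-random graphs,'' arXiv:2105.13446, 2021.
\bibitem{CFZ} G.~Como, F.~Fagnani, and S.~Zampieri, ``An invariance principle based concentration result for large-scale stochastic pairwise interaction network systems,'' arXiv:2410.22820, 2024.
\bibitem{Turing} A.~M. Turing, ``The chemical basis of morphogenesis,'' \emph{Phil. Trans. R. Soc. B}, vol.~237, pp.~37--72, 1952.
\bibitem{NM} H.~Nakao and A.~S. Mikhailov, ``Turing patterns in network-organized activator-inhibitor systems,'' \emph{Nature Physics}, vol.~6, pp.~544--550, 2010.
\bibitem{Krause} A.~L. Krause et al., ``Turing instabilities are not enough to ensure pattern formation,'' arXiv:2308.15311, 2023.
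\bibitem{Hopfield} J.~J. Hopfield, ``Neurons with graded response have collective computational properties like those of two-state neurons,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~81, pp.~3088--3092, 1984.
\bibitem{Kun} G.~Kun, ``On sofic approximations of Property (T) groups,'' arXiv:1606.04471, 2016.
\bibitem{SK} A.~Sridhar and S.~Kar, ``Mean-field approximations for stochastic population processes with heterogeneous interactions,'' arXiv:2101.09644, 2021.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{LS} L.~Lov\'asz and B.~Szegedy, ``Szemer\'edi's lemma for the analyst,'' \emph{Geom. Funct. Anal.}, vol.~17, pp.~252--270, 2007.
\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.
\end{thebibliography}

\end{document}
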